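# Learning Unconstrained Interatomic Potentials That Are Accurate on Every Time Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine-learned interatomic potentials are fitted to energies and forces, but are used to compute equilibria and the kinetics of rare events. Ananth and Yue showed that the fitting objective is exponentially ill-conditioned for sampling, and asked for a general prior that repairs it without knowledge of the true potential. We give one. It is a single label-free penalty: the log-determinant of the model's own well weights and reactive fluxes. Suppose the loss is measured on short trajectories and transition paths. Then, for every smooth model, the penalized objective bounds the errors in the Boltzmann distribution, in reaction rates and mechanisms, and in the law of the Langevin dynamics at all times. The constants are polynomial in the number of wells, the time to settle in a well, and the barrier height, although the simulated times may be exponential in that height. No locality, symmetry or pointwise bound away from the data is needed. Polynomially many labels therefore suffice for any class of polynomial description length that contains the target. Both ingredients are necessary. Without transition data, every learner, including every active learner, can need exponentially many labels. Without the flux term, a model can have nearly exact energies, forces and equilibrium, and still have the wrong kinetics.

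## 1 Introduction

Machine-learned interatomic potentials (MLIPs) replace electronic-structure calculations inside molecular dynamics (MD). Much of their value lies in the time scales they make accessible. A model fitted on a modest number of configurations is run long enough to observe reactions, conformational changes and defect migration. These events cross free-energy barriers, and their waiting times are exponential in the barrier height.

Small test errors do not make such simulations reliable (Fu et al., 2023). Building on Cao et al. (2026), Ananth and Yue (2026) proved that the objective itself is at fault. Even for a harmonic crystal, a model with exponentially small loss can trap the dynamics or have the wrong equilibrium. Their sufficient conditions compare the model with the true potential at every configuration, which finite data cannot certify. They leave open whether a general prior can supply the missing control.

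We address the question behind theirs: *Can an unconstrained potential be trained, from polynomially many labels, so that its dynamics is correct at all times?* There are two obstacles. First, the data occupy an exponentially small part of configuration space, and the model may contain false wells or false pathways elsewhere. Second, the usual Girsanov bound accumulates error linearly in time, so reaching a waiting time $e^{b}$ appears to require a mean squared force error of $e^{-b}$.

We remove both obstacles. Our contributions are the following.

- **A well-conditioned objective:** Adding one label-free penalty to the matching loss controls equilibrium, rates, mechanisms and the time-dependent law, uniformly in time, for every smooth model (Theorem 4.1).
- **A validation test:** For a model trained in any way, the same guarantees follow from two test errors. One is measured on reference paths and one on the model's own paths (Corollary 4.2).
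- **Polynomial sample complexity:** The required number of labels is linear in the barrier height and in the description length of the model, and does not depend on the simulation time (Theorem 4.3).
- **Necessity:** Omitting either the transition data or the flux penalty restores the exponential failure (Theorem 4.5).

To our knowledge, this is the first all-time guarantee for a learned potential that uses only average errors and is polynomial in the barrier height. The results count reference labels. Evaluating the penalty requires free-energy and rate calculations with the surrogate, and we do not claim that it can be minimized in polynomial time.

## 2 Related work

Ananth and Yue (2026) obtain equilibrium accuracy from a global lower bound on the learned energy. They obtain relaxation from a global two-sided bound together with a log-Sobolev inequality, whose constant is exponentially small in the barrier height. Koehler et al. (2025) show that short runs started from fresh equilibrium samples tolerate $L^2$ errors. Their result does not concern the model's own equilibrium or its slow kinetics. Path-space information bounds (Dupuis et al., 2016; Zou et al., 2026) do cover dynamical observables. For transition times, however, they involve the relative entropy of the whole waiting period.

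With one well, our penalty is the log partition function. It is then essentially the relative-entropy objective of Shell (2008), which Tzivrailis et al. (2026) use to regularize MLIPs. Theorem 4.5 shows that such equilibrium penalties cannot control kinetics.

Several tools come from the rare-event literature. Reweighting transition paths under a change of forces, and applying Jensen's inequality to the result, are known ideas (Kuznets-Speck and Limmer, 2021; Bolhuis et al., 2023; Moracchini et al., 2026). Our wells and fluxes follow transition path theory and core-set Markov models (E and Vanden-Eijnden, 2006; Schütte et al., 2011), with a Poisson clock as in Bianchi and Gaudillière (2016). Berglund (2023) proves a time-uniform reduction to finitely many states at small noise. Stationary distributions of finite chains are known to be stable under relative changes of their rates (O'Cinneide, 1993). Weighting edges by effective resistance is due to Spielman and Srivastava (2011). Our contribution is the determinant penalty, and the proof that it turns average prediction errors into two-sided control at all times.

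## 3 Background

### 3.1 Setup and notation

We use unit masses and set $k_BT=1$. A *potential* is a smooth function $U:\mathbb R^d\to\mathbb R$ with bounded Hessian and $\int e^{-U}<\infty$. The Hessian bound only ensures well-posedness, and its value enters none of our upper bounds. The reference potential is $V$. The matching loss under a distribution $q$ is

$$\mathcal E_q(U)=\int\big(|U-V|^2+|\nabla U-\nabla V|^2\big)\,dq .$$

The Langevin dynamics $Z_t=(x_t,v_t)$ of $U$, with friction $\gamma>0$, is

$$dx_t=v_t\,dt,\qquad dv_t=-\nabla U(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dB_t .$$

Its law at time $T$, started from $\mu$, is $\mu P_T^U$. We fix an arbitrary initial law $\mu_0$, which may be a point mass. The Boltzmann distribution is $\pi_U\propto e^{-U}$. The **unnormalized** Gibbs measure is $m_U=e^{-U(x)}dx\otimes\mathcal N(0,I_d)$. For a signed measure, $\|\cdot\|$ is its total variation norm, so $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$.

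We use three standard facts (see Lelièvre and Stoltz, 2016). The measure $m_U$ is invariant. The stationary trajectory is invariant under time reversal combined with $v\mapsto-v$. The transition kernels are equivalent to Lebesgue measure, by Girsanov's theorem, so the dynamics is ergodic in total variation.

### 3.2 Wells and transition paths

Fix $k\ge1$ disjoint *cores* $A_1,\dots,A_k$ in phase space, with union $A$. Each is a Borel set of positive volume that is invariant under $v\mapsto-v$. Any choice is allowed, and the useful choice has one core in each long-lived state.

Run a stationary trajectory together with an independent Poisson clock of rate one. A ring that finds the trajectory in $A_i$ is a *mark* of type $i$. Consider the piece of trajectory that starts at the last mark, reaches the present after a time $t$, called its *age*, and continues for a fixed further time $\tau$. On the event that the last mark has type $i$, this piece has the measure $\mathbf W_i^U$ given by

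$$\int F\,d\mathbf W_i^U=\int_0^\infty\mathbb E^U_{m_U}\Big[\mathbf 1_{A_i}(Z_0)\,e^{-\int_0^t\mathbf 1_A(Z_u)du}\,F\big(t,Z_{[0,t+\tau]}\big)\Big]dt.\tag{1}$$

The *transition paths* from $i$ to $j$ are the pieces whose present state lies in $A_j$:

$$\mathbf R_{ij}^U=\mathbf 1_{A_j}(Z_t)\,\mathbf W_i^U .$$

We also write $\mathbf I^U$ for the law of $Z_{[0,\tau]}$ started from $\mu_0$, and assign it age $t=0$.

The masses $p_i^U=\|\mathbf W_i^U\|$ and $R_{ij}^U=\|\mathbf R_{ij}^U\|$ do not depend on $\tau$. The free energy of well $i$ is $-\log p_i^U$, and the rate constant from $i$ to $j$ is $R_{ij}^U/p_i^U$. Time reversal in (1) gives $R_{ij}^U=R_{ji}^U>0$. Let $\mathsf L_U$ be the reduced Laplacian of these fluxes, defined by

$$c^\top\mathsf L_Uc=\sum_{i<j}R_{ij}^U(c_i-c_j)^2,\qquad c\in\mathbb R^{k-1},\quad c_k:=0 .$$

**Definition 3.1 (Penalty).** Let $\mathsf M_U=\operatorname{diag}(p_1^U,\dots,p_k^U)\oplus\mathsf L_U$, and set

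$$\Psi(U)=\log\det\mathsf M_U=\sum_i\log p_i^U+\log\det\mathsf L_U .$$

The penalty depends only on the model, the friction and the cores. It favors high free energies and small fluxes. For $k=1$ it equals $\log\int e^{-U}$.

### 3.3 The reference ensemble

Subtract a common constant from all potentials so that $\|m_V\|=1$. This changes neither the loss nor $\Psi(U)-\Psi(V)$. From now on we omit the label $V$ on reference quantities.

Draw a spanning tree on $\{1,\dots,k\}$ with probability proportional to the product of its fluxes. Let $\ell_{ij}$ be the probability that it contains the edge $\{i,j\}$, so that $\sum_{i<j}\ell_{ij}=k-1$. A transition has small weight $\ell_{ij}$ when a much faster route bypasses it. Define the probability measure

$$\mathbf Q=\frac1{2k}\Big(\mathbf I+\sum_i\frac{\mathbf W_i}{p_i}+\frac12\sum_{i\ne j}\ell_{ij}\frac{\mathbf R_{ij}}{R_{ij}}\Big).\tag{2}$$

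The *reference ensemble* $q_\star$ is the distribution of a frame of such a path. Precisely, it is the equal mixture of the law of $x_0$ and the normalization of $\mathbb E_{\mathbf Q}\int_0^{t+\tau}\delta_{x_u}\,du$. It describes short runs and transition paths, the kind of data produced by path sampling (Bolhuis et al., 2002). The waiting periods between transitions are left out.

We require $\tau\ge\mathbb E_{\mathbf Q}\,t$, where the right side does not depend on $\tau$. The *mean barrier* and the *condition number* are

$$b=\frac1k\sum_{i<j}\ell_{ij}\log\frac1{R_{ij}},\qquad \Gamma=1+\frac\tau\gamma\big(1+b+2\log(1+\tau)\big).$$

Finally, let $\varrho_j$ and $e_{ij}$ be the laws of $Z_t$ under $\mathbf W_j/p_j$ and $\mathbf R_{ij}/R_{ij}$. They describe a typical resident of well $j$ and a new arrival from well $i$. The *residual memory* $\eta$ is any number such that, for all $i\ne j$ and some probability vector $\theta$,

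$$\mathrm{TV}(e_{ij}P_\tau,\varrho_jP_\tau)\le\eta,\qquad \mathrm{TV}\Big(\mu_0P_\tau,\sum_j\theta_j\varrho_jP_\tau\Big)\le\eta .\tag{3}$$

By ergodicity, $\eta$ can always be made small by increasing $\tau$. When the cores are metastable, $\tau$ need only be the time to settle within a well. The quantities $\tau$, $b$ and $\eta$ concern the reference system alone.

## 4 Results

We ask three questions. Which objective controls the dynamics? How many labels are needed to minimize it? Can either of its ingredients be dropped? Table 1 summarizes the answers.

**Table 1.** The main results.

| Result | Setting | Control | Conclusion |
|---|---|---|---|
| Theorem 4.1 | Any model | Loss on $q_\star$ and penalty $\Psi$ | Equilibrium, rates, mechanisms, all times |
| Corollary 4.2 | Any model | Loss on reference paths and own paths | The same, without $\Psi$ |
| Theorem 4.3 | Any finite class | Penalized empirical loss | Polynomially many labels |
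| Theorem 4.5 | Two harmonic wells | No transition data, or no flux term | Exponential failure |

### 4.1 A well-conditioned objective

For a potential $U$, define

$$\mathcal D(U)=6k\Big(\sqrt{\Gamma\,\mathcal E_{q_\star}(U)}+\Gamma\,\mathcal E_{q_\star}(U)\Big),\qquad \Delta(U)=\Psi(U)-\Psi(V)+2\mathcal D(U).$$

Thus $\Delta(U)$ is the excess of the objective $\Psi+2\mathcal D$ over its value at the truth. For $S\subseteq\{1,\dots,k\}$, let $\partial S$ be the set of ordered pairs with exactly one index in $S$.

**Theorem 4.1.** *For every potential $U$, the following hold with $\Delta=\Delta(U)$.*

*(i) $\Psi(U)\ge\Psi(V)-\mathcal D(U)$. In particular, $\Delta\ge0$.*

*(ii) If $\Delta\le1$, then $(1-\Delta)\mathsf M\preceq\mathsf M_U\preceq e^{\Delta}\mathsf M$. Moreover, for every $i$ and every $S$,*

$$\|\mathbf I^U-\mathbf I\|\le2\Delta,\qquad\|\mathbf W_i^U-\mathbf W_i\|\le2\Delta\,p_i,\qquad\sum_{(i,j)\in\partial S}\|\mathbf R_{ij}^U-\mathbf R_{ij}\|\le2\Delta\sum_{(i,j)\in\partial S}R_{ij}.$$

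*(iii) $\mathrm{TV}(\pi_U,\pi_V)\le2\Delta$, and*

$$\sup_{T\ge0}\ \mathrm{TV}\big(\mu_0P_T^U,\ \mu_0P_T^V\big)\le k^3(3\Delta+2\eta).$$

Part (ii) gives *relative* accuracy, however rare a well or a transition is. It covers the weight of every well, the flux across every cut, and the distribution of the paths that carry this flux. By the min–max principle, it also covers every relaxation rate of the $k$-state kinetic model. It needs no separation of time scales.

Part (iii) excludes trapping, equilibrium mismatch and false pathways together. The required mean squared error scales as $1/b$ in the barrier, instead of $e^{-b}$. The dimension does not appear explicitly.

For the harmonic crystal of Ananth and Yue, take a single core equal to the whole phase space. Their trapping models incur a large loss on the initial run $\mathbf I$. If $\mu_0=m_V$, then $q_\star=\pi_V$ is their training distribution, and their equilibrium-mismatch model has a large value of $\Psi$. The penalty does not impose their pointwise bound $U\ge V-\delta$. The theorem shows that this integrated form of control is enough.

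**Proof sketch:** Conditioning on a rare transition biases the noise, but the bias costs only about $b$ in entropy. A small loss therefore implies that the model *contains* every true well and pathway, with nearly its full unnormalized weight. The model may contain more. Anything additional enlarges $\mathsf M_U$, and the determinant measures this enlargement relative to the true weights.

To reach all times, we expand both dynamics around the same $k$-state chain. Errors are then charged to its *net* flux, whose time integral is less than $k^3$ whatever the rates are. The complete proof is in Appendix B.

### 4.2 Validation of a given model

The excess $\Delta$ contains the unknown constant $\Psi(V)$. This does not affect training, but it matters for certification. Let $\mathcal D'(U)$ be $\mathcal D$ with the roles of $U$ and $V$ exchanged. It uses the same squared error, averaged over the model's own ensemble and scaled by the model's own condition number.

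**Corollary 4.2.** *Whenever $\mathcal D'(U)$ is defined, $\Delta(U)\le2\mathcal D(U)+\mathcal D'(U)$.*

*Proof.* Theorem 4.1(i) with the roles exchanged gives $\Psi(U)-\Psi(V)\le\mathcal D'(U)$. ∎

A model is therefore accurate at all times if it is accurate on the true wells and transition paths and on its own.

### 4.3 Polynomial sample complexity

Let $x^{(1)},\dots,x^{(n)}$ be independent configurations from a distribution $q$, labeled with reference energies and forces. Let $\hat{\mathcal E}$ be the empirical loss. For a class $\mathcal H$ of potentials, train by

$$\hat V\in\arg\min_{U\in\mathcal H}\ \hat{\mathcal E}(U)+\alpha\Psi(U).\tag{4}$$

**Theorem 4.3.** *Suppose that $q_\star\le\kappa q$, that $\mathcal H$ is finite, and that $|U-V|^2+|\nabla U-\nabla V|^2\le G^2$ holds $q$-almost everywhere for each $U\in\mathcal H$. Let $\epsilon,\delta\in(0,1)$, and take*

$$0<\alpha\le\frac{\epsilon}{96\kappa k^2\Gamma},\qquad n\ge\frac{4G^2\log(2|\mathcal H|/\delta)}{\alpha\epsilon}.$$

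*Then, with probability at least $1-\delta$,*

$$\Delta(\hat V)\le2\epsilon+\min_{U\in\mathcal H}\Big\{\Psi(U)-\Psi(V)+\frac2\alpha\mathcal E_q(U)\Big\}.$$

*In particular, if $V\in\mathcal H$, then $O\big(\kappa k^2\Gamma G^2\epsilon^{-2}\log(2|\mathcal H|/\delta)\big)$ labels suffice for*

$$\mathrm{TV}(\pi_{\hat V},\pi_V)\le4\epsilon,\qquad\sup_{T\ge0}\mathrm{TV}\big(\mu_0P_T^{\hat V},\mu_0P_T^V\big)\le k^3(6\epsilon+2\eta).$$

The proof is in Appendix C. A network with $P$ weights in fixed precision has $\log|\mathcal H|=O(P)$. The class may contain all the adversarial models of Ananth and Yue, provided that it also contains one good model.

**Remark 4.4.** The data need only cover $q_\star$, and the learner need not know how they were generated. Approximate coverage is enough. Suppose that $\|(q_\star-\kappa q)_+\|\le\xi$ and that the bound $G$ holds everywhere. Then $\mathcal E_{q_\star}\le\kappa\mathcal E_q+G^2\xi$, and the same proof adds $48k^2\Gamma G^2\xi/\epsilon$ to the bound on $\Delta(\hat V)$. Likewise, an error of at most $\epsilon$ in each evaluation of $\Psi$ adds $2\epsilon$.

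### 4.4 Necessity of transition data and of the flux penalty

One might hope that active learning could replace the transition data, or that a free-energy penalty alone would suffice. Both hopes fail for two harmonic wells.

**Theorem 4.5.** *Let $\gamma=2$. For all large $d$, there are a class $\mathcal H$ of $2^d+1$ potentials with Hessians bounded independently of $d$, two cores, an initial law $\mu_0$ and a time $T_\star=e^{O(d)}$ with the following properties.*

*(i) Every $V\in\mathcal H$ admits $\tau=d^4$, $b=O(d)$, $G=O(d)$ and $\eta=e^{-\Omega(d)}$. Hence, with probability $1-e^{-d}$, $O(d^8/\epsilon^2)$ labels from $q_\star$ give error at most $\epsilon+e^{-\Omega(d)}$ at all times.*

*(ii) Consider any randomized learner that receives $2^{d/2}$ labeled Boltzmann samples and makes $2^{d/2}$ adaptive energy and force queries. For some $V\in\mathcal H$, with probability at least $1/3$, its output satisfies $\mathrm{TV}(\mu_0P^{\hat V}_{T_\star},\mu_0P^V_{T_\star})\ge1/5$.*

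*(iii) There is $V\in\mathcal H$ such that, for every distribution $q$, some $U\in\mathcal H$ satisfies*

$$\mathcal E_q(U)+\mathrm{TV}(\pi_U,\pi_V)+\sum_i\Big|\log\frac{p_i^U}{p_i^V}\Big|\le e^{-\Omega(d)},\qquad\mathrm{TV}\big(\mu_0P^U_{T_\star},\mu_0P^V_{T_\star}\big)\ge\tfrac12-o(1).$$

The construction (Appendix D) separates the wells by a wall, which may have an opening at one of $2^d$ places. An opening has negligible Boltzmann weight, but it raises the rate by an exponential factor. Part (iii) is thus a failure mode distinct from trapping and from equilibrium mismatch: a false shortcut.

## 5 Conclusion

Energy-and-force matching becomes polynomially conditioned once the data include transition paths and the objective includes $\Psi$. The resulting guarantee holds for arbitrary smooth architectures and on every time scale. The data force the true wells and pathways to be present, and the penalty forces false ones to be absent.

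Three limitations remain. Our bounds count labels, and do not include the cost of generating transition paths or evaluating $\Psi$. The all-time bound is most useful when the number of long-lived states is moderate and settling is fast. Errors are measured for the whole system, so a kinetic guarantee from fixed per-atom errors in the thermodynamic limit remains open.

## A Technical preliminaries

### A.1 Flux networks

We use the matrix-tree theorem and Kirchhoff's effective-resistance formula (Lyons and Peres, 2016, Chapters 2 and 4). With $\mathcal T$ ranging over spanning trees, they state that

$$\det\mathsf L=\sum_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}R_{ij},\qquad\ell_{ij}=\max_{c\ne0}\frac{R_{ij}(c_i-c_j)^2}{c^\top\mathsf Lc}.\tag{A.1}$$

**Lemma A.1.** *Let $\mathsf L'$ be the reduced Laplacian of the fluxes $R_{ij}e^{-s_{ij}}$, where $s_{ij}=s_{ji}\ge0$. Put $s=\sum_{i<j}\ell_{ij}s_{ij}$. Then $(1-s)\mathsf L\preceq\mathsf L'\preceq\mathsf L$ and $\det\mathsf L'\ge e^{-s}\det\mathsf L$.*

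*Proof.* By the second formula in (A.1),

$$0\le c^\top(\mathsf L-\mathsf L')c\le\sum_{i<j}s_{ij}R_{ij}(c_i-c_j)^2\le s\,c^\top\mathsf Lc .$$

By the first, $\det\mathsf L'/\det\mathsf L$ is the mean of $\exp(-\sum_{\mathcal T}s_{ij})$ over the random tree. Jensen's inequality bounds this mean below by $e^{-s}$. ∎

**Lemma A.2 (Total net flux).** *Let $c(u)\in\mathbb R^k$ solve*

$$p_j\dot c_j=\sum_{i\ne j}R_{ij}(c_i-c_j),\qquad p_jc_j(0)=\theta_j,\tag{A.2}$$

*and put $\Phi(u)=\sum_{i\ne j}R_{ij}|c_i(u)-c_j(u)|$. Then $1+\int_0^\infty\Phi\,du\le k^3$.*

*Proof.* The case $k=1$ is trivial. Otherwise, $a_j=p_jc_j$ is the law of a reversible Markov chain. At a fixed time, order the values $c_i$. For each of the $k-1$ proper sets $S$ formed by the largest values,

$$\sum_{i\in S,\,j\notin S}R_{ij}|c_i-c_j|=-\sum_{i\in S}\dot a_i\le\frac12\sum_i|\dot a_i| .$$

Every pair is separated by one of these sets, so $\Phi\le(k-1)\sum_i|\dot a_i|$.

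By reversibility, $\dot a_i$ is a combination of at most $k-1$ real exponentials. By Rolle's theorem, it either vanishes identically or has at most $k-2$ zeros. Since $0\le a_i\le1$, we get $\int_0^\infty|\dot a_i|\le k-1$. Hence $\int_0^\infty\Phi\le k(k-1)^2\le k^3-1$. ∎

### A.2 The balance identity

Let $\mathsf w_i^U$ and $\mathsf r_{ij}^U$ be the images of $\mathbf W_i^U$ and $\mathbf R_{ij}^U$ under $Z_t$. Then $\mathsf r_{ij}^U$ is the restriction of $\mathsf w_i^U$ to $A_j$. By ergodicity a last mark exists almost surely, so $\sum_i\mathsf w_i^U=m_U$.

**Lemma A.3.** *For every $T\ge0$,*

$$\mathsf w_i^UP_T^U=\mathsf w_i^U+\int_0^T\sum_{j\ne i}\big(\mathsf r_{ij}^U-\mathsf r_{ji}^U\big)P_u^U\,du .$$

*Proof.* Let $J_u$ be the type of the last mark at time $u$. The pair $(Z_u,J_u)$ is stationary, and $J$ is reset to $j$ at rate $\mathbf 1_{A_j}(Z_u)$. The clock is independent of $Z$. Summing over its rings, for bounded $F$ we obtain

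$$\mathbb E\big[F(Z_T)(\mathbf 1_{J_0=i}-\mathbf 1_{J_T=i})\big]=\int_0^T\sum_{j\ne i}\mathbb E\Big[F(Z_T)\big(\mathbf 1_{J_u=i}\mathbf 1_{A_j}(Z_u)-\mathbf 1_{J_u=j}\mathbf 1_{A_i}(Z_u)\big)\Big]du .$$

Stationarity and the Markov property turn this into the claim. ∎

## B Proof of the conditioning theorem

*Proof of Theorem 4.1.* Write $w=U-V$ and $\mathcal E=\mathcal E_{q_\star}(U)$. We may assume that $\mathcal E<\infty$.

**Change of measure:** On a reference path of age $t$, put

$$N=-\frac1{\sqrt{2\gamma}}\int_0^{t+\tau}\nabla w(x_u)\cdot dB_u,\qquad\langle N\rangle=\frac1{2\gamma}\int_0^{t+\tau}|\nabla w(x_u)|^2du .$$

Let $\mathbf K$ be any of $\mathbf I$, $\mathbf W_i$ and $\mathbf R_{ij}$, and let $\mathbb E_{\mathbf K}$ denote expectation under its normalization. Both dynamics have Lipschitz drift. Girsanov's theorem, applied for each fixed $t$ in (1), gives $\mathbf K^U=L\,\mathbf K$ with

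$$\log L=-w(x_0)+N-\tfrac12\langle N\rangle .$$

The term $w(x_0)$ is absent for $\mathbf I$. Define $s(\mathbf K)=\mathbb E_{\mathbf K}\max(-\log L,0)$. Jensen's inequality bounds the common part of the two measures:

$$\|\mathbf K^U\wedge\mathbf K\|=\|\mathbf K\|\,\mathbb E_{\mathbf K}\min(L,1)\ge e^{-s(\mathbf K)}\|\mathbf K\|.\tag{B.1}$$

**The cost of conditioning:** The stochastic integral need not be centered under $\mathbf K$, so we control it by its exponential moments. For $\lambda>0$ let

$$H=(1+t)^{-2}\exp\big(\lambda|N|-\lambda^2\langle N\rangle/2\big).$$

For fixed $t$ and $Z_0$, each of $\exp(\pm\lambda N-\lambda^2\langle N\rangle/2)$ has mean at most one under the reference dynamics. Dropping the survival factor in (1) therefore gives $\int H\,d\mathbf W_i\le2m(A_i)$. That factor is at least $e^{-t}$, so $m(A_i)\le p_i\le1$. Consequently,

$$\mathbb E_{\mathbf I}H\le2,\qquad\mathbb E_{\mathbf W_i}H\le2,\qquad\mathbb E_{\mathbf R_{ij}}H\le2/R_{ij}.$$

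Apply $\mathbb E\log H\le\log\mathbb EH$ to each ensemble, and average with the weights in (2). Since $\mathbb E_{\mathbf Q}t\le\tau$,

$$\lambda\,\mathbb E_{\mathbf Q}|N|\le\frac{\lambda^2}2\mathbb E_{\mathbf Q}\langle N\rangle+\Lambda,\qquad\Lambda:=1+b+2\log(1+\tau).$$

Optimizing over $\lambda$ gives $\mathbb E_{\mathbf Q}|N|\le\sqrt{2\Lambda\,\mathbb E_{\mathbf Q}\langle N\rangle}$.

The mean path length under $\mathbf Q$ is at most $2\tau$. The definition of $q_\star$ thus yields $\mathbb E_{\mathbf Q}\langle N\rangle\le2\tau\mathcal E/\gamma$ and $\mathbb E_{\mathbf Q}|w(x_0)|\le\sqrt{2\mathcal E}$. Put $s_{ij}=\frac12\big(s(\mathbf R_{ij})+s(\mathbf R_{ji})\big)$. Using $\Gamma=1+\Lambda\tau/\gamma$, we obtain

$$\begin{aligned}s&:=s(\mathbf I)+\sum_is(\mathbf W_i)+\sum_{i<j}\ell_{ij}s_{ij}\\&\le2k\Big(\sqrt{2\mathcal E}+2\sqrt{\Lambda\tau\mathcal E/\gamma}+\tau\mathcal E/\gamma\Big)\le\mathcal D(U).\end{aligned}\tag{B.2}$$

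**The determinant (Part (i)):** Form $\mathsf M'$ from the weights $p_i'=p_ie^{-s(\mathbf W_i)}$ and the fluxes $R_{ij}'=R_{ij}e^{-s_{ij}}$. By (B.1) and the arithmetic–geometric mean inequality,

$$\|\mathbf W_i^U\wedge\mathbf W_i\|\ge p_i',\qquad\|\mathbf R_{ij}^U\wedge\mathbf R_{ij}\|+\|\mathbf R_{ji}^U\wedge\mathbf R_{ji}\|\ge2R_{ij}'.\tag{B.3}$$

In particular, $p_i^U\ge p_i'$ and $R_{ij}^U\ge R_{ij}'$. Together with Lemma A.1, this gives

$$\mathsf M'\preceq\mathsf M_U,\qquad(1-s)\mathsf M\preceq\mathsf M'\preceq\mathsf M,\qquad\det\mathsf M'\ge e^{-s}\det\mathsf M .$$

Hence

$$X:=\Psi(U)-\Psi(V)+s\ \ge\ \log\frac{\det\mathsf M_U}{\det\mathsf M'}\ \ge\ 0 .$$

With (B.2), this proves (i). It also shows that $X+s\le\Delta$.

**Path ensembles (Part (ii)):** Assume that $\Delta\le1$. All eigenvalues of $\mathsf M'^{-1/2}\mathsf M_U\mathsf M'^{-1/2}$ are at least one, and their product is at most $e^X$. Each is therefore at most $e^X$. Thus

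$$(1-s)\mathsf M\preceq\mathsf M_U\preceq e^X\mathsf M'\preceq e^X\mathsf M,$$

which proves the matrix inequalities. Since $e^X-1\le2X$ on $[0,1]$, we also have

$$\mathsf M_U+\mathsf M-2\mathsf M'\preceq(e^X-1+s)\,\mathsf M\preceq2\Delta\,\mathsf M.\tag{B.4}$$

Now use $\|\mathbf K^U-\mathbf K\|=\|\mathbf K^U\|+\|\mathbf K\|-2\|\mathbf K^U\wedge\mathbf K\|$ together with (B.3). The diagonal block of (B.4) gives the bound for $\mathbf W_i$. For a cut, we may assume that $k\notin S$. Evaluating the Laplacian block of (B.4) on the indicator of $S$ then gives the bound for transition paths. Finally, (B.1) gives $\|\mathbf I^U-\mathbf I\|\le2s(\mathbf I)\le2\Delta$.

**Equilibrium (Part (iii)):** Both claims in (iii) are trivial if $\Delta>1$, so assume that $\Delta\le1$. Summing the well bounds gives $\|m_U-m\|\le2\Delta$. Normalizing $m_U$ changes it by at most a further $2\Delta$. Hence $\mathrm{TV}(\pi_U,\pi_V)\le2\Delta$.

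**An exact expansion:** Let $c$ solve (A.2), with the *reference* coefficients and with $\theta$ from (3). Define the signed measures

$$\sigma_{\rm in}^U=\mu_0-\sum_jc_j(0)\mathsf w_j^U,\qquad\sigma_u^U=\sum_{i\ne j}\big(c_i(u)-c_j(u)\big)\Big(\mathsf r_{ij}^U-\frac{R_{ij}}{p_j}\mathsf w_j^U\Big).$$

By Lemma A.3 and (A.2), the derivative of $u\mapsto\sum_jc_j(u)\mathsf w_j^UP_{T-u}^U$, tested against any bounded function, is $-\sigma_u^UP_{T-u}^U$. Integrating gives

$$\mu_0P_T^U=\sum_jc_j(T)\mathsf w_j^U+\sigma_{\rm in}^UP_T^U+\int_0^T\sigma_u^UP_{T-u}^U\,du.\tag{B.5}$$

For $U=V$ we have $\sigma_u=\sum_{i\ne j}R_{ij}(c_i-c_j)(e_{ij}-\varrho_j)$. Therefore (3) implies

$$\|\sigma_uP_\tau\|\le2\eta\,\Phi(u),\qquad\|\sigma_{\rm in}P_\tau\|\le2\eta.\tag{B.6}$$

**Comparison at all times:** First let $0\le u'\le\tau$. By the Markov property, $\mathsf w_j^UP_{u'}^U$ and $\mathsf r_{ij}^UP_{u'}^U$ are the images of $\mathbf W_j^U$ and $\mathbf R_{ij}^U$ under $Z_{t+u'}$. Put $S_y=\{i:c_i>y\}$, so that $|c_i-c_j|=\int\mathbf 1\{(i,j)\in\partial S_y\}\,dy$. Integrating the cut bound of (ii) over $y$ gives

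$$\sum_{i\ne j}|c_i-c_j|\,\|\mathbf R_{ij}^U-\mathbf R_{ij}\|\le2\Delta\,\Phi .$$

Adding the well bounds, we obtain $\|\sigma_u^UP_{u'}^U-\sigma_uP_{u'}\|\le4\Delta\,\Phi(u)$.

Now let $u'>\tau$. Markov kernels contract the norm, so by (B.6),

$$\begin{aligned}\|\sigma_u^UP_{u'}^U-\sigma_uP_{u'}\|&\le\|\sigma_u^UP_\tau^U\|+\|\sigma_uP_\tau\|\\&\le\|\sigma_u^UP_\tau^U-\sigma_uP_\tau\|+2\|\sigma_uP_\tau\|\le4(\Delta+\eta)\,\Phi(u).\end{aligned}$$

The same two steps give $\|\sigma_{\rm in}^UP_T^U-\sigma_{\rm in}P_T\|\le4(\Delta+\eta)$ for every $T$. The first terms in (B.5) for $U$ and for $V$ differ by at most $2\Delta\sum_jp_jc_j(T)=2\Delta$. By Lemma A.2,

$$\|\mu_0P_T^U-\mu_0P_T\|\le2\Delta+4(\Delta+\eta)\Big(1+\int_0^\infty\Phi\Big)\le k^3(6\Delta+4\eta).$$

Dividing by two completes the proof. ∎

We record one further consequence of (B.5) and (B.6) for use in Appendix D. Since $\|\sigma_u\|\le2\Phi(u)$, for $T\ge\tau$ we have

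$$\Big\|\mu_0P_T-\sum_jp_jc_j(T)\varrho_j\Big\|\le2\eta k^3+2\int_{T-\tau}^T\Phi(u)\,du.\tag{B.7}$$

## C Proof of the sample-complexity theorem

*Proof of Theorem 4.3.* For each $U\in\mathcal H$, the pointwise loss lies in $[0,G^2]$ and has variance at most $G^2\mathcal E_q(U)$. Put $\zeta=G^2\log(2|\mathcal H|/\delta)/n$, so that $\zeta\le\alpha\epsilon/4$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $U\in\mathcal H$ satisfies

$$|\hat{\mathcal E}(U)-\mathcal E_q(U)|\le\sqrt{2\zeta\,\mathcal E_q(U)}+\zeta\le\tfrac12\mathcal E_q(U)+2\zeta.\tag{C.1}$$

We have $12k\sqrt{\Gamma\mathcal E}\le\epsilon+36k^2\Gamma\mathcal E/\epsilon$ for every $\mathcal E\ge0$. Since $\mathcal E_{q_\star}\le\kappa\mathcal E_q$, the choice of $\alpha$ gives

$$2\mathcal D(U)\le\epsilon+\frac{48k^2\Gamma}\epsilon\mathcal E_{q_\star}(U)\le\epsilon+\frac{\mathcal E_q(U)}{2\alpha}.$$

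Apply this to $\hat V$. Then use (C.1), the minimality in (4), and (C.1) again. For every $U\in\mathcal H$,

$$\begin{aligned}\Delta(\hat V)&\le\epsilon+\Psi(\hat V)-\Psi(V)+\frac{\hat{\mathcal E}(\hat V)+2\zeta}\alpha\\&\le\epsilon+\Psi(U)-\Psi(V)+\frac{\frac32\mathcal E_q(U)+4\zeta}\alpha .\end{aligned}$$

This proves the first claim. For the second, take $U=V$ and the largest admissible $\alpha$, and apply Theorem 4.1(iii). ∎

## D Proof of the necessity theorem

*Proof of Theorem 4.5.* Throughout, $d$ is large. The constants $c$ and $C$ may depend on the wall height $h$ chosen below, but $C_0$ does not.

**Construction:** Write $x=(r,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix two smooth even functions $\chi$ and $\psi$. The function $\chi$ equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$, and is nonincreasing in between. The function $\psi$ satisfies $\psi'(r)\ge10r$ on $[0,1]$ and $\psi'=10$ on $[1,\infty)$.

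By a volume argument, the ball of radius $100\sqrt d$ in $\mathbb R^{d-1}$ contains $2^d$ points $a$ at mutual distances greater than $40\sqrt d$. For each of them, set

$$V_a(x)=\frac{|x|^2}2-d\,\psi\Big(\frac r{\sqrt d}\Big)+hd\,\chi\Big(\frac r{\sqrt d}\Big)\Big[1-\chi\Big(\frac{|y-a|}{20\sqrt d}\Big)\Big].$$

Define $V_\varnothing$ by replacing the bracket with $1$, and let $\mathcal H$ consist of $V_\varnothing$ and the $V_a$. All Hessians are bounded by $C$, and $G\le Cd$. The potential $V_a$ agrees with $V_\varnothing$ outside the opening

$$O_a=\{|r|\le\sqrt d,\ |y-a|\le20\sqrt d\},$$

and these openings are disjoint.

On $\{\pm r\ge\sqrt d\}$, every member is the same unit harmonic well, centered at $(\pm10\sqrt d,0)$. Let $\mathcal N_\pm$ be the Gaussian phase-space equilibria of these two wells. Take

$$A_\pm=\{|r\mp10\sqrt d|\le\sqrt d,\ |\dot r|\le\sqrt d\},$$

and let $\mu_0$ be the point mass at rest at $(10\sqrt d,0)$.

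Fix a member as the reference, with normalized Gibbs measure $m$. By symmetry, $p_\pm=\frac12$. Write $R=R_{+-}$. On $|r|\le\sqrt d$, the function $r^2/2-d\,\psi(r/\sqrt d)$ exceeds its minimum by at least $81d/2$. Hence

$$m(|r|\le\sqrt d)\le e^{-40d}.\tag{D.1}$$

All members therefore have the same Boltzmann distribution and the same well free energies, up to $O(e^{-40d})$.

**Upper bound on the flux:** The type of the last mark changes at mean rate $2R$. Between two changes, the trajectory crosses the slab $\{|r|\le\sqrt d/2\}$. Comparing with the mean distance travelled in that slab per unit time gives

$$2R\sqrt d\le\int|\dot r|\,\mathbf 1\{|r|\le\sqrt d/2\}\,dm\le m(|r|\le\sqrt d/2).$$

Thus $R\le e^{-40d}$ for every member, and $R\le e^{-hd}$ for $V_\varnothing$.

**Lower bound on the flux:** Choose a smooth path $g:[0,3]\to\mathbb R^d$ along the polygon

$$(10\sqrt d,0)\to(10\sqrt d,a)\to(-10\sqrt d,a).$$

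It starts at rest, is constant on $[2,3]$, and satisfies $|g|+|\dot g|+|\ddot g|\le C_0\sqrt d$. Let $x^0$ be the stationary Langevin process for $|x|^2/2$. Then $x=g+x^0$ starts from $\mathcal N_+$ and solves the Langevin equation for $V_a$ with the extra force

$$\ddot g+2\dot g+g+\nabla V_a(x)-x .$$

While $|x-g|\le8\sqrt d$, the wall term vanishes near $x$, so this force is at most $C_0\sqrt d$. Switch the force off when this inequality first fails. By Girsanov's theorem, the resulting law $Q$ has relative entropy at most $C_0d$ with respect to the unforced law $P$ started from $\mathcal N_+$.

Let $E$ be the event that, throughout $[0,3]$, we have $|x-g|\le8\sqrt d$ and the first coordinates of $x-g$ and $\dot x-\dot g$ are at most $\sqrt d$ in absolute value. Then $Q(E)=1-o(1)$. The inequality

$$Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\log2$$

gives $P(E)\ge e^{-C_0d}$, after enlarging $C_0$. On $E$, the path starts in $A_+$ and lies in $A_-$ during $[2,3]$. Moreover, $m\ge\mathcal N_+/3$ on $A_+$. By (1), $R\ge e^{-3}P(E)/3$. Enlarging $C_0$ a last time, $R\ge e^{-C_0d}$ for every $V_a$.

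For $V_\varnothing$, the same argument with the global bound $|\nabla V_\varnothing(x)-x|\le C\sqrt d$ gives $R\ge e^{-Cd}$. Hence $b=O(d)$ for every member. Now fix

$$h=C_0+2,\qquad T_\star=e^{(C_0+1)d}.$$

**Motion of the first coordinate:** Put $f=r-\partial_rV$, so that

$$d\dot r=(f-r-2\dot r)\,dt+2\,dB^1 .$$

Here $|f|\le C\sqrt d$ everywhere, and $f=\pm10\sqrt d$ when $\pm r\ge\sqrt d$. In the *central zone* $|r|\le2\sqrt d$ we have $5r^2\le rf\le Cr^2$. We draw three consequences.

(a) Let $\rho_t=|r_t|+|\dot r_t|$. Variation of constants gives

$$\rho_t\le Ce^{-t/2}\rho_0+C\sqrt d+|\Xi_t|,$$

where $\Xi$ is a fixed two-dimensional Ornstein–Uhlenbeck process started at zero.

(b) While $r\ge\sqrt d$, the variable $Y=r+\dot r$ satisfies

$$Y_t=10\sqrt d+(Y_0-10\sqrt d)e^{-t}+\xi_t,\qquad\dot r=Y-r,$$

where $d\xi=-\xi\,dt+2\,dB^1$ and $\xi_0=0$. With probability $1-e^{-cd}$, we have $|\xi|\le\sqrt d/4$ on $[0,d^4]$. On this event, a path with $r_0,Y_0\ge2\sqrt d$ remains in $r\ge\sqrt d$ up to time $d^4$. On the same event, a path with $\rho_0\le Cd$ lies in $A_+$ from time $C\log d$ onward, for as long as it has remained in $r\ge\sqrt d$ and $t\le d^4$. The mirror statements hold for $r\le-\sqrt d$.

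(c) Let $H_0=r\dot r+r^2+\epsilon_0\dot r^2/2$, with a sufficiently small constant $\epsilon_0>0$. In the central zone, its drift is

$$(1-2\epsilon_0)\dot r^2+r(f-r)+\epsilon_0\dot r(f-r)+2\epsilon_0\ \ge\ 2\epsilon_0 .$$

By optional stopping, a visit to the central zone, stopped if $\rho$ exceeds $Cd$, has mean duration $O(d^2)$. At an exit from the zone, $r\dot r\ge0$, so (b) applies.

**Mean age:** Suppose that $\rho_0\le d$. By (a), with probability $1-o(1)$ we have $\rho_t\le Cd$ for all $t\le d^3$. By (b), with probability $1-o(1)$ the path is marked or has reached the central zone by time $d$. By (c), it leaves that zone within a time $O(d^2)$ with probability at least $\frac12-o(1)$. By (b) again, it is then marked within time $d$ with probability $1-o(1)$. Hence, for some $t_0=\Theta(d^2)$, a mark occurs by time $t_0$ with probability at least $1/4$.

Let $F=1+\rho/d$. For every starting point $z$, (a) gives

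$$\mathbb E_z\big[F(Z_{t_0});\text{ no mark by }t_0\big]\le\mathbb P_z(\text{no mark by }t_0)+o(1)F(z)\le0.9\,F(z).$$

The last step uses the preceding paragraph if $\rho_0\le d$, and $F(z)\ge2$ otherwise.

Since $\int F\,dm\le2$, iteration shows that a stationary path has no mark in $(0,t]$ with probability at most $3\cdot0.9^{t/t_0}$. By (1), this bounds the density of the age under $\mathbf W_i$ and $\mathbf R_{ij}$. These measures have mass at least $e^{-Cd}$, so their mean ages are $O(t_0d)=O(d^3)$. Thus $\tau=d^4$ is admissible.

**Residual memory:** Start from $z\in A_+$ with $|z|\le d$. By (b), the path coincides with the harmonic dynamics up to time $\tau$, with probability $1-e^{-cd}$. Its law at time $\tau$ is therefore within $e^{-cd}$ of $\mathcal N_+$.

Each of $\mu_0$, $e_{-+}$ and $\varrho_+$ gives mass $1-e^{-cd}$ to such points:

- For $\mu_0$ this is immediate.
- The measure $e_{-+}$ is supported on $A_+$ and satisfies $e_{-+}\le m/R\le e^{Cd}m$. Also $m(A_+\cap\{|z|>d\})\le e^{-cd^2}$.
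- We have $\varrho_+\le2m$, $\varrho_+(A_-)=2R$ and $m(A_+\cup A_-)\ge1-e^{-cd}$.

By symmetry, (3) holds with $\theta_+=1$ and $\eta=e^{-\Omega(d)}$. Since $\Gamma=O(d^5)$, Theorem 4.3 proves (i).

**Kinetics:** For two symmetric wells, (A.2) gives $p_-c_-(T)=\frac12(1-e^{-4RT})$ and $\Phi\le4R$. By (B.7),

$$\mathbb P(r_{T_\star}<0)=\tfrac12\big(1-e^{-4RT_\star}\big)+o(1).$$

We have $RT_\star\le e^{-d}$ for $V_\varnothing$, and $RT_\star\ge e^d$ for every $V_a$. Hence, uniformly in $a$,

$$\mathrm{TV}\big(\mu_0P_{T_\star}^{V_a},\ \mu_0P_{T_\star}^{V_\varnothing}\big)\ge\tfrac12-o(1).\tag{D.2}$$

**Query lower bound (Part (ii)):** Run the learner on $V_\varnothing$, and draw $a$ uniformly and independently. Each labeled point lies in at most one opening. By (D.1), the Boltzmann samples for $V_a$ and $V_\varnothing$ can be coupled to agree except with probability $o(1)$. The runs on the two potentials are then identical, except with probability at most $2^{d/2+1}2^{-d}+o(1)=o(1)$.

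By (D.2), one output cannot be within $1/5$ of both laws. The failure probability on $V_\varnothing$ and the average failure probability on the $V_a$ thus sum to at least $1-o(1)$. One of them exceeds $1/3$.

**False shortcuts (Part (iii)):** Take $V=V_\varnothing$. Since the openings are disjoint, every distribution $q$ gives mass at most $2^{-d}$ to some $O_a$. For $U=V_a$ we have $\mathcal E_q(U)\le G^22^{-d}$. The remaining claims follow from (D.1) and (D.2). ∎
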